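# Colluding Authorities in HetDAPAC: Hamming-Ball Schemes and the Exact Rate Exponent Under Static Linear Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

In heterogeneous distributed attribute-based private access control (HetDAPAC), each of $D$ sensitive $K$-ary attributes is verified by its own authority (server), and a central server assists the retrieval. In the published schemes, two servers can recover every attribute by comparing their queries. The direct repair for $T$ colluding servers has a download cost of at least $K^T$ message lengths. We ask whether, for a fixed alphabet, involving more authorities can remove this exponential cost.

We give a scheme that groups messages into Hamming balls. For binary attributes, it achieves rate $\Omega(1/T)$ once $D\ge T^2$. For $K\ge3$ and $D\ge KT/(K-2)$, it achieves rate $(K-1)^{-T}$ up to a polynomial in $T$.

We then prove a converse for *static* schemes, in which the user cancels interference with a linear map that depends on its attributes but not on its queries. The answers may be nonlinear. For all $K\ge2$ and $1\le T\le D$, our scheme is optimal in this class up to a factor $K(D+1)^{5/2}$. Thus, static schemes with binary attributes reach an inverse polynomial rate in $T$ exactly when $D=\Omega(T^2/\log T)$, whereas for fixed $K\ge3$ no number of authorities suffices. The converse rests on a rank inequality, valid over every field, which extends the diametric theorem in Hamming spaces from sets to matrices, up to a polynomial factor.

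## 1 Introduction

Attribute-based encryption [1] grants access to data according to the attributes that a user can prove to have. A single verifier learns the user's whole profile, so multi-authority systems divide the verification among several organizations [2].

Jafarpisheh et al. [3] gave this idea an information-theoretic form, called distributed attribute-based private access control (DAPAC), and achieved the rate $\frac1{2K}$. Meel and Ulukus [4] added a central server for the non-sensitive attributes, and raised the rate to $\frac1{K+1}$ in the resulting HetDAPAC system. Both works assume that no two servers collude, and neither of these rates depends on the number of authorities.

In private information retrieval (PIR) from $N$ replicated servers, collusion is inexpensive: the rate $1-T/N$ withstands $T$ colluders, even with database secrecy [5, 6]. When each message is stored on at least $\rho>T$ servers, Raviv et al. [7] achieve $1/N$, and Jia and Jafar [8] achieve $(\rho-T)/N$. These schemes do not apply directly to HetDAPAC. Some messages are accessible at one server only, and the replication pattern depends on the very attributes that must be hidden.

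**Our contributions:** We study how the cost of collusion depends on the number of authorities when the alphabet is fixed. We group the messages so that any two indices in a group agree in at least $T$ positions. The largest such groups were determined by Kleitman [9] for $K=2$, and by Ahlswede and Khachatrian [10] and Frankl and Tokushige [11] in general. They are Hamming balls on a subset of the coordinates, and their density can be far above $K^{-T}$. Within each ball, we use the interference cancellation idea of [7, 8], while hiding which balls contain the user.

Our main result is that this construction has the best possible exponent among static schemes. We reduce the converse to a lower bound on the minrank [13], in its fractional form [14], of a Hamming distance graph.

The closest earlier rank bounds are binary. Briët and Zuiddam [15] give an exponential bound for positive semidefinite complex matrices, and record the sharp exponent that follows from work of Samorodnitsky. In characteristic two, a bound as strong as ours for $K=2$ follows by taking an entrywise product with the low-rank matrix of Huang et al. [16]. Our inequality covers every alphabet and every field. For $K\ge3$, it remains exponential in $T$ however large $D$ is.

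Two ideas in its proof are borrowed: recording agreements with a formal variable, as Friedgut did in a spectral setting [17], and running an exponential-moment induction over coordinates, as Talagrand did [18]. For sets, a bound of this shape comes from Frankl's random walk method [12].

Section 2 describes the model, and Section 3 states the results. Section 4 gives the scheme, Section 5 derives the capacity bounds, and Section 6 proves the rank inequality. Section 7 lists what remains open.

## 2 Background and System Model

### 2.1 HetDAPAC System

In an $(N,D,K)$ HetDAPAC system [4], the central server $D+1$ verifies $N-D$ attributes and announces them to the other servers. We fix these attributes and omit them from the notation. The user is then described by $v\in[K]^D$, where $K\ge2$, and the dedicated server $n\in[D]$ verifies $v_n$.

The messages $W_u$, $u\in[K]^D$, are independent and uniform in $\mathbb F_q^L$. The central server may use all of them. Server $n\in[D]$ may use only those with $u_n=v_n$. Thus $W_u$ is accessible at the servers

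$$\mathcal H(u,v)=\{D+1\}\cup\{n\in[D]:u_n=v_n\}.$$

We write $\operatorname{agr}(u,v)=|\{n:u_n=v_n\}|$. The servers also share common randomness $\mathcal S$, which is independent of the messages and unknown to the user.

**Example 1.** In the first scheme of [4], the central server receives a random coefficient vector $h_{1k}$ for each group $\{W_u:u_1=k\}$. Server 1 receives $h_{1v_1}+e$, where the unit vector $e$ marks the position of $W_v$. By subtraction, these two servers learn all of $v$.

The direct repair is to form groups by fixing $T$ attributes, and to share $e$ additively among the $T+1$ servers that hold the user's group. The central server must then answer for all $K^T$ groups.

### 2.2 HetDAPAC System with Colluding Servers

Let $1\le T\le D$. The user draws queries $Q^v_1,\dots,Q^v_{D+1}$ from finite sets, independently of the messages and of $\mathcal S$. Server $n$ returns $A_n\in\mathbb F_q^{d_n}$. This answer is a function of the server's query, its accessible messages, $\mathcal S$ and, if $n\le D$, the attribute $v_n$. For every $v$, we require

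$$\text{[Correctness]}\qquad H(W_v\mid Q^v_{[D+1]},A_{[D+1]})=0,\tag{1}$$

$$\text{[Database Secrecy]}\qquad I\big((W_u)_{u\ne v};\,Q^v_{[D+1]},A_{[D+1]}\big)=0.\tag{2}$$

As in [4], secrecy concerns a user who follows the protocol.

A coalition must learn nothing beyond the attributes that its members verify. That is, for every $\mathcal T\subseteq[D+1]$ with $|\mathcal T|\le T$, and all $u,v$ with $\mathcal T\subseteq\mathcal H(u,v)$,

$$\text{[Attribute Privacy]}\qquad Q^u_{\mathcal T}\text{ and }Q^v_{\mathcal T}\text{ have the same distribution.}\tag{3}$$

The case $T=1$ is the model of [4]. The rate is $R=L/\sum_nd_n$.

We call a scheme **static** if, for each $v$, there are matrices $U^v_n\in\mathbb F_q^{L\times d_n}$ with the following property. For every query tuple $\xi$ of positive probability under $v$, there is an invertible matrix $G^v(\xi)$ such that

$$\sum_{n=1}^{D+1}U_n^vA_n=G^v(\xi)\,W_v\tag{4}$$

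for all values of the messages and of $\mathcal S$.

The decoders of [3, 4] have this form. They add and subtract answers selected according to $v$, and then undo a query-dependent transformation of the sub-packets. No linearity is required of the queries or the answers. We denote the supremum of the rates of static schemes by $C_{\rm st}$.

## 3 Results

**Theorem 1.** *Let $m\le D$ and $r\ge0$ be integers with $\lambda:=m-2r+1-T\ge1$. A static scheme satisfying (1)–(3) achieves*

$$R=\frac{\lambda}{m+1}\cdot\frac1{K^m}\sum_{j=0}^r\binom mj(K-1)^j.\tag{5}$$

To state the converse, define

$$\kappa(\theta)=\frac1K\Big(\theta+\frac{K-1}{\theta}\Big),\qquad \Psi=\Psi(D,K,T)=\inf_{\theta\ge K-1}\kappa(\theta)^D\,\theta^{-T}.\tag{6}$$

With $H_K$ denoting the $K$-ary entropy function, we show in Section 5.2 that

$$\Psi=\begin{cases}(K-1)^{-T},&T\le(1-\frac2K)D,\\[3pt] K^{-D\left(1-H_K\left(\frac{D-T}{2D}\right)\right)},&T\ge(1-\frac2K)D.\end{cases}\tag{7}$$

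**Theorem 2.** *For every $q$, $K\ge2$ and $1\le T\le D$, the capacity of static schemes satisfies*

$$\frac{\Psi}{(D+1)^{5/2}}\le C_{\rm st}\le K\Psi.\tag{8}$$

*If $K\ge3$, the factor $D+1$ may be replaced by $\min\{D,3T\}+1$.*

**Remark 1.** For $K\ge3$ and every $D\ge KT/(K-2)$, Theorem 2 and (7) give

$$\frac{(K-1)^{-T}}{(3T+1)^{5/2}}\le C_{\rm st}\le K(K-1)^{-T}.$$

Additional authorities therefore lower the base of the exponential cost from $K$ to $K-1$. Static schemes cannot lower it further.

**Remark 2.** For $K=2$ and $D\ge T^2$, the rate $c/T$ is achievable, where $c>0$ is an absolute constant. For instance, with $T=20$, the choice $m=400$, $r=180$ gives a rate of about $1/750$, while the direct repair has rate below $2^{-20}$. Moreover, as $T\to\infty$, we have $C_{\rm st}\ge T^{-O(1)}$ if and only if $D=\Omega(T^2/\log T)$.

**Remark 3.** For the DAPAC system of [3], which has no central server, Theorem 2 holds for $1\le T\le D-1$ with $T$ replaced by $T+1$ in the bounds.

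The upper bound in (8) follows from the next theorem.

**Theorem 3.** *Let $M$ be a matrix over any field, divided into blocks $M(v,u)$ indexed by $v,u\in[K]^D$. Suppose that $M(v,u)=0$ whenever $\operatorname{agr}(u,v)<T$. Then*

$$\frac1{K^D}\sum_v\operatorname{rank}M(v,v)\le\Psi(D,K,T)\cdot\operatorname{rank}M.\tag{9}$$

**Remark 4.** Let $\mathcal F\subseteq[K]^D$ be a set in which any two words agree in at least $T$ positions. Applying (9) to $M=\mathbf 1_{\mathcal F}\mathbf 1_{\mathcal F}^{\top}$ shows that $\mathcal F$ has density at most $\Psi$. The set problem of [9–11] is thus the rank-one case. For all parameters, (9) is tight up to a factor $(D+1)^{3/2}$.

Remarks 2–4 are proved in Section 5.3.

## 4 Proof of Theorem 1: Proposed Scheme

We begin with a small case that shows the mechanism.

**Example 2.** Let $K=2$, $T=2$, $D=m=4$ and $r=1$. Write the attribute values as $0,1$, and let $v=0000$. Each message lies in five of the sixteen Hamming balls of radius one, and contributes one symbol to each of them. The ball centered at $1000$ contains the following messages.

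| message index | accessible at servers |
|---|---|
| 0000 | 1, 2, 3, 4, 5 |
| 1000 | 2, 3, 4, 5 |
| 1100 | 3, 4, 5 |
| 1010 | 2, 4, 5 |
| 1001 | 2, 3, 5 |

No dedicated server holds the entire ball, but every message in it has at least three holders. The user gives these holders random coefficients whose sum is $1$ for $W_{0000}$ and $0$ for each other message. Any two servers see uniform coefficients, and the sum of the five answers is a symbol of $W_{0000}$. All sixteen balls are queried, so the rate is $\frac5{5\cdot16}=\frac1{16}$.

### 4.1 Proposed Scheme

Only the servers in $\mathcal N=[m]\cup\{D+1\}$ take part. By grouping symbols into elements of an extension field, we may assume that $q\ge m+1$. Fix a $\lambda\times(m+1)$ Vandermonde matrix $\Gamma$ with columns $\gamma_n$, $n\in\mathcal N$, any $\lambda$ of which are independent.

For $z\in[K]^m$, let $\mathcal B_z$ be the set of $u\in[K]^D$ whose first $m$ coordinates differ from $z$ in at most $r$ places. Each $u$ lies in exactly

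$$V=\sum_{j\le r}\binom mj(K-1)^j$$

of these balls. Set $L=\lambda V$, and split $W_u$ into sub-packets $W_{u,z}\in\mathbb F_q^\lambda$, one for each ball containing $u$.

Call $z$ *active* if $v\in\mathcal B_z$, and write $\mathcal H_u=\mathcal H(u,v)\cap\mathcal N$. By the triangle inequality,

$$|\mathcal H_u|\ge m-2r+1=T+\lambda\qquad\text{if $z$ is active and }u\in\mathcal B_z.\tag{10}$$

#### 4.1.1 Query Construction

Independently for each $z$ and each $u\in\mathcal B_z$, the user draws row vectors $h_{n,z,u}\in\mathbb F_q^{1\times\lambda}$, $n\in\mathcal H_u$. If $z$ is inactive, they are uniform. If $z$ is active, they are uniform subject to

$$\sum_{n\in\mathcal H_u}\gamma_nh_{n,z,u}=\begin{cases}I_\lambda,&u=v,\\0,&u\ne v.\end{cases}\tag{11}$$

The user also specifies the masks. Fix a square matrix $P$ of order $m+1$ whose column space is $\ker\Gamma$. For each $z$, draw an independent uniform invertible matrix $\Pi_z$ of order $m+1$. Put $P_z=P\Pi_z$ if $z$ is active, and $P_z=\Pi_z$ otherwise. Let $p_{n,z}$ be the row of $P_z$ indexed by $n$.

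Server $n$ receives all the vectors $h_{n,z,u}$ and $p_{n,z}$ that carry its index.

#### 4.1.2 Answer Generation

The common randomness consists of independent uniform vectors $S_z\in\mathbb F_q^{m+1}$. For every $z$, server $n\in\mathcal N$ returns the single symbol

$$A_{n,z}=\sum_{u\in\mathcal B_z:\ n\in\mathcal H_u}h_{n,z,u}W_{u,z}+p_{n,z}S_z.$$

This uses accessible messages only. The total download is $(m+1)K^m$, which gives the rate (5).

**Correctness.** For active $z$, equation (11) and $\Gamma P_z=0$ give $\sum_n\gamma_nA_{n,z}=W_{v,z}$. These are all the sub-packets of $W_v$. The decoding map depends on $v$ alone, so the scheme is static.

**Attribute Privacy.** It suffices to consider $\mathcal T\subseteq\mathcal N$ with $|\mathcal T|\le T$. The index set of the vectors seen by $\mathcal T$ depends only on the attributes that $\mathcal T$ verifies.

For active $z$ and $u\in\mathcal B_z$, inequality (10) leaves at least $\lambda$ members of $\mathcal H_u$ outside $\mathcal T$, and their columns $\gamma_n$ span $\mathbb F_q^\lambda$. Hence every choice of the coalition's vectors has the same number of completions satisfying (11). These vectors are therefore uniform, as they are for inactive $z$.

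Since $m+1-T\ge\lambda$, the same argument shows that $\ker\Gamma$ projects onto $\mathbb F_q^{\mathcal T}$. So the rows of $P$ indexed by $\mathcal T$ are independent. Whether or not $z$ is active, $(p_{n,z})_{n\in\mathcal T}$ is then a uniform tuple of linearly independent vectors. All the draws are mutually independent, and (3) follows.

**Database Secrecy.** Fix the queries and the messages. The vectors $(A_{n,z})_{n\in\mathcal N}$ are independent across $z$. Such a vector is uniform on $\mathbb F_q^{m+1}$ if $z$ is inactive, and uniform on $\{a:\Gamma a=W_{v,z}\}$ if $z$ is active. Their joint distribution depends on the messages only through $W_v$, which proves (2). ∎

## 5 Proof of Theorem 2: Capacity of Static Schemes

### 5.1 Upper Bound

Consider a static scheme, and fix one value of $\mathcal S$. For a message index $u$ and a query $\xi_n$, define $Z_n(u,\xi_n)\in\mathbb F_q^{d_n\times L}$ as follows. Start with all messages equal to zero, and change $W_u$ to the $i$th unit vector. The $i$th column of $Z_n(u,\xi_n)$ is the resulting change in the answer of server $n$ to $\xi_n$. If $n\le D$, the verified attribute is taken to be $u_n$.

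Apply (4) to these databases and subtract. Servers outside $\mathcal H(u,v)$ do not see the change. Hence, for every query tuple $\xi$ that is possible under $v$,

$$\sum_{n\in\mathcal H(u,v)}U_n^vZ_n(u,\xi_n)=\begin{cases}G^v(\xi),&u=v,\\0,&u\neq v.\end{cases}\tag{12}$$

For each $u$, choose one query tuple $\xi^u$ that is possible under $u$, and define

$$M(v,u)=\sum_{n\in\mathcal H(u,v)}U_n^vZ_n(u,\xi^u_n).\tag{13}$$

This matrix has three properties.

1. Each diagonal block $M(v,v)=G^v(\xi^v)$ has rank $L$.
2. If $\operatorname{agr}(u,v)<T$, then $M(v,u)=0$. Indeed, $u\ne v$ and $|\mathcal H(u,v)|\le T$. By (3), some tuple that is possible under $v$ coincides with $\xi^u$ on $\mathcal H(u,v)$, so (12) applies.
3. We have $\operatorname{rank}M\le d_{D+1}+K\sum_{n\le D}d_n$. The central server's term in (13) factors through a space of dimension $d_{D+1}$. The term of server $n\le D$ is a sum of $K$ matrices of rank at most $d_n$, one for each common value of $u_n$ and $v_n$.

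Theorem 3 now gives $L\le K\Psi\sum_nd_n$, that is, $R\le K\Psi$.

### 5.2 Lower Bound

Parametrize $\theta\ge K-1$ by $p=\frac{K-1}{\theta^2+K-1}\in(0,\frac1K]$. With $\kappa=\kappa(\theta)$,

$$p=\frac{K-1}{K\kappa\theta},\qquad1-p=\frac{\theta}{K\kappa}.\tag{14}$$

We first verify (7). The derivative of $D\ln\kappa-T\ln\theta$ with respect to $\ln\theta$ is $D(1-2p)-T$, which increases with $\theta$. The infimum in (6) is therefore reached at $p=\min\{\frac1K,\frac{D-T}{2D}\}$, as a limit if $T=D$. At $p=\frac1K$, we have $\theta=K-1$ and $\kappa=1$. In general, (14) gives $\kappa\,\theta^{-(1-2p)}=K^{H_K(p)-1}$. This proves (7).

Now apply Theorem 1 with

$$r=\min\Big\{\Big\lfloor\frac{D-T}2\Big\rfloor,\Big\lfloor\frac T{K-2}\Big\rfloor\Big\},\qquad m=T+2r,\qquad\lambda=1,$$

where the second entry of the minimum is omitted if $K=2$. Then $m\le D$ and $Kr\le m$. If $K\ge3$, also $m\le3T$.

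Choose $p=\min\{\frac1K,\frac{r+1}{m+1}\}$ and the corresponding $\theta$. Since $r\le(m+1)p\le r+1$, the value $r$ is a mode of the binomial distribution with parameters $m,p$. Using (14),

$$\frac V{K^m}\ge\binom mr\frac{(K-1)^r}{K^m}=\kappa^m\theta^{-T}\binom mrp^r(1-p)^{m-r}\ge\frac{\kappa^m\theta^{-T}}{m+1}.$$

If $p=\frac1K$, then $\kappa=1$ and $\kappa^m\theta^{-T}\ge\Psi$.

Otherwise $K(r+1)<m+1$, so $(K-2)(r+1)<T$. This forces $r=\lfloor\frac{D-T}2\rfloor$, and hence $m\ge D-1$. Moreover,

$$\kappa^2=\frac{K-1}{K^2p(1-p)}\le\frac1{Kp}\le m+1,$$

so that $\kappa^m\theta^{-T}\ge\Psi/\sqrt{m+1}$.

In both cases,

$$V/K^m\ge\Psi\,(m+1)^{-3/2}.\tag{15}$$

The rate (5) is therefore at least $\Psi(m+1)^{-5/2}$. ∎

### 5.3 Proofs of Remarks 2–4

**Remark 2.** Take $m=T^2$ and $r=\lfloor(T-1)^2/2\rfloor$. Then $\lambda\ge T$, so $\frac\lambda{m+1}\ge\frac1{2T}$. The density $V/2^m$ is positive for every $T$. By the central limit theorem, it tends to the probability that a standard normal variable is below $-2$. This gives the rate $c/T$.

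Next, for $0\le\tau\le1$,

$$\Big(1-H_2\big(\tfrac{1-\tau}2\big)\Big)\ln2=\sum_{k\ge1}\frac{\tau^{2k}}{2k(2k-1)}\in\Big[\frac{\tau^2}2,\ \tau^2\ln2\Big].$$

By (7) and (8),

$$(D+1)^{-5/2}\,2^{-T^2/D}\le C_{\rm st}\le2e^{-T^2/(2D)}.$$

The upper bound shows that $D=\Omega(T^2/\log T)$ is necessary. The lower bound shows that it is sufficient when $D\le T^2$, and the rate $c/T$ covers $D\ge T^2$.

**Remark 3.** Without the central server, run the scheme with $\mathcal N=[m]$ and $\lambda=m-2r-T$, using matrices of the corresponding sizes. Every message in an active ball again has at least $T+\lambda$ holders, so the proof in Section 4 applies and gives the rate $\lambda V/(mK^m)$. In the converse, $M(v,u)$ now vanishes whenever $\operatorname{agr}(u,v)<T+1$. Sections 5.1 and 5.2 then apply with $T+1$ in place of $T$.

**Remark 4.** Use the balls of Section 5.2. Index rows and columns by the pairs $(v,z)$ with $v\in\mathcal B_z$. Let the entry at $((v,z),(u,z'))$ be $1$ if $z=z'$, and $0$ otherwise. This matrix satisfies the hypothesis of Theorem 3, has rank $K^m$, and has diagonal blocks $I_V$. Tightness follows from (15).

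## 6 Proof of Theorem 3: Rank Inequality

We attach a pair of polynomial modules to each word, and measure the pair by a discounted rank. Initially, this is the rank of the diagonal block. We then merge the modules one coordinate at a time, so that each agreement costs a factor of the indeterminate $t$. At the end, every pairing is divisible by $t^T$.

Fix $\theta\ge K-1$ with $\theta>1$. The remaining case, $K=2$ and $\theta=1$, follows by continuity.

### 6.1 Discounted Rank

Let $\mathbb F$ be the field, and let $d=\operatorname{rank}M$. Give $\mathbb F[t]^d$ the pairing $\langle y,x\rangle=\sum_iy_ix_i$.

For $\mathbb F[t]$-submodules $Y,X\subseteq\mathbb F[t]^d$ and $e\ge0$, let $\rho_e(Y,X)$ be the rank of the $\mathbb F$-bilinear form

$$Y\times X\to\mathbb F,\qquad(y,x)\mapsto\text{the coefficient of $t^e$ in }\langle y,x\rangle.$$

This rank is at most $d(e+1)$. Define

$$\Phi(Y,X)=(1-\theta^{-1})^2\sum_{e\ge0}\theta^{-e}\rho_e(Y,X).$$

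The normalization is chosen so that $(1-\theta^{-1})^2\sum_{e\geq 0}(e+1)\theta^{-e}=1$. The function $\Phi$ is nondecreasing in each argument, and it has three further properties.

**(a)** $\Phi(tY,X)=\Phi(Y,tX)=\Phi(Y,X)/\theta$.

Multiplication by $t$ replaces $\rho_e$ by $\rho_{e-1}$, where $\rho_{-1}=0$.

**(b)** *If $Y'\subseteq Y$, then $\Phi(Y,X)-\Phi(Y',X)$ is nondecreasing in $X$.*

Let $N_e\subseteq Y$ be the left kernel of the $e$th form on $Y\times X$. Then

$$\rho_e(Y,X)-\rho_e(Y',X)=\dim_{\mathbb F}Y/(Y'+N_e),\tag{16}$$

and $N_e$ shrinks as $X$ grows.

**(c)** *If $t^T$ divides every pairing between $Y$ and $X$, then $\Phi(Y,X)\le d\,\theta^{-T}$.*

For $e<T$, we have $\rho_e=0$. For $e\ge T$, we have $t^{e+1-T}Y\subseteq N_e$. Since $\mathbb F[t]$ is a principal ideal domain, $Y$ is free of rank at most $d$. Thus $\rho_e\le d(e+1-T)$, and summing over $e$ proves the claim.

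### 6.2 Merging One Coordinate

**Lemma 1.** *Let $Y_1,\dots,Y_K$ and $X_1,\dots,X_K$ be submodules of $\mathbb F[t]^d$. Put*

$$Y'_b=tY_b+\sum_{a\ne b}Y_a,\qquad X'_b=X_b+t\sum_{a\neq b}X_a.$$

*Then $\sum_b\Phi(Y_b,X_b)\le\kappa(\theta)\sum_b\Phi(Y_b',X_b')$.*

**Proof.** Let $Y=\sum_aY_a$ and $X=\sum_aX_a$, so that $tY\subseteq Y'_b\subseteq Y$ and $tX\subseteq X'_b\subseteq X$. Define

$$\phi_b=\Phi(Y_b',X_b'),\qquad\delta_b=\Phi(Y,X_b')-\phi_b,\qquad\Lambda_b=\Phi(Y,X)-\Phi(Y_b',X),$$

and let $\delta=\sum_b\delta_b$. By (b), $0\le\delta_b\le\Lambda_b$.

We first show that, for any $I\subseteq[K]$ and any submodule $Y_0\subseteq\bigcap_{a\in I}Y_a'$,

$$\Phi(Y,X)-\Phi(Y_0,X)\ge\sum_{a\in I}\Lambda_a.\tag{17}$$

With $N_e$ as in (16), consider the natural map

$$Y/(Y_0+N_e)\longrightarrow\bigoplus_{a\in I}Y/(Y_a'+N_e).$$

For $a\in I$, the module $Y_a$ maps onto the $a$th summand, because $Y_a+Y_a'=Y$. It maps to zero in every other summand, because $Y_a\subseteq Y'_{a'}$ for $a'\ne a$. So the map is surjective. Comparing dimensions and using (16) gives (17).

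*First estimate.* We use, in order, $X_b\subseteq X_b'$, then (b) and (a) with $tX\subseteq X'_b$, and finally (17) with $Y_0=Y_b$ and $I=[K]\setminus\{b\}$:

$$\begin{aligned}\phi_b+\delta_b-\Phi(Y_b,X_b)&\ge\Phi(Y,X_b')-\Phi(Y_b,X_b')\\&\ge\theta^{-1}\big(\Phi(Y,X)-\Phi(Y_b,X)\big)\\&\ge\theta^{-1}(\delta-\delta_b).\end{aligned}$$

Summing over $b$ gives

$$\sum_b\Phi(Y_b,X_b)\le\sum_b\phi_b+\Big(1-\frac{K-1}\theta\Big)\delta.\tag{18}$$

*Second estimate.* We use (b) and (a), and then (17) with $Y_0=tY$ and $I=[K]$:

$$\begin{aligned}\phi_b-\Phi(tY,X_b')&\ge\theta^{-1}\big(\Phi(Y_b',X)-\Phi(tY,X)\big)\\&=\theta^{-1}\big(\Phi(Y,X)-\Phi(tY,X)-\Lambda_b\big)\\&\ge\theta^{-1}\sum_{a\ne b}\Lambda_a\ \ge\ \theta^{-1}(\delta-\delta_b).\end{aligned}$$

By (a), $\Phi(tY,X_b')=(\phi_b+\delta_b)/\theta$. Hence $(\theta-1)\phi_b\ge\delta$ for every $b$, and

$$\delta\le\frac{\theta-1}K\sum_b\phi_b.\tag{19}$$

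Since $\theta\ge K-1$, the coefficient of $\delta$ in (18) is nonnegative. Substituting (19) proves the lemma, because

$$1+\Big(1-\frac{K-1}\theta\Big)\frac{\theta-1}K=\frac{\theta^2+K-1}{K\theta}=\kappa(\theta).\qquad∎$$

### 6.3 Merging All Coordinates

Factor $M$ through $\mathbb F^d$, so that $M(v,u)=E_vF_u$, where $E_v$ has $d$ columns and $F_u$ has $d$ rows. Let $Y_v^{(0)}$ be the $\mathbb F[t]$-span of the rows of $E_v$, and let $X_u^{(0)}$ be the $\mathbb F[t]$-span of the columns of $F_u$.

The $e$th form pairs the coefficient of $t^i$ on the left with that of $t^{e-i}$ on the right, for $0\le i\le e$. Thus $\rho_e(Y_v^{(0)},X_v^{(0)})=(e+1)\operatorname{rank}M(v,v)$, and

$$\Phi(Y_v^{(0)},X_v^{(0)})=\operatorname{rank}M(v,v).\tag{20}$$

For $z\in[K]^D$, let $z^{j\to a}$ be the word $z$ with its $j$th coordinate replaced by $a$. For $j=1,\dots,D$, define

$$Y_z^{(j)}=\sum_{a\in[K]}t^{\mathbf 1[a=z_j]}\,Y^{(j-1)}_{z^{j\to a}},\qquad X_z^{(j)}=\sum_{a\in[K]}t^{\mathbf 1[a\ne z_j]}\,X^{(j-1)}_{z^{j\to a}}.$$

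On each line in direction $j$, this is the operation of Lemma 1. Applying the lemma to all such lines, successively for $j=1,\dots,D$, gives

$$\sum_z\Phi(Y_z^{(0)},X_z^{(0)})\le\kappa(\theta)^D\sum_z\Phi(Y_z^{(D)},X_z^{(D)}).\tag{21}$$

Unrolling the recursion, we find

$$Y_z^{(D)}=\sum_vt^{\operatorname{agr}(v,z)}\,Y_v^{(0)},\qquad X_z^{(D)}=\sum_ut^{D-\operatorname{agr}(u,z)}\,X_u^{(0)}.$$

By hypothesis, the summands indexed by $v$ and $u$ pair to zero unless $\operatorname{agr}(u,v)\ge T$. At any coordinate where $u_n=v_n$, either $v_n=z_n$ or $u_n\ne z_n$. Therefore

$$\operatorname{agr}(v,z)+D-\operatorname{agr}(u,z)\ge\operatorname{agr}(u,v).$$

It follows that $t^T$ divides every pairing between $Y_z^{(D)}$ and $X_z^{(D)}$. By (c), (20) and (21),

$$\sum_v\operatorname{rank}M(v,v)\le K^D\,\kappa(\theta)^D\,\theta^{-T}\operatorname{rank}M.$$

Taking the infimum over $\theta$ proves (9). ∎

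## 7 Conclusion

We determined the capacity of static HetDAPAC and DAPAC schemes with $T$ colluding servers, up to a factor $K(D+1)^{5/2}$. With sufficiently many authorities, the normalized download cost is at most linear in $T$ for binary attributes. For larger alphabets, the optimal static cost grows with exponential base exactly $K-1$.

The achievable rates hold in the unrestricted model, but the converse uses (4) in an essential way. We do not know whether query-dependent or nonlinear decoding can improve the exponent. The polynomial gap is also open. In particular, our bounds do not decide whether binary attributes admit a rate bounded away from zero as $T$ and $D$ grow.
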